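# Subgraph Aggregation Splits Every Weisfeiler–Leman Class

Claude

*Autonomous unpublished manuscript*

## Abstract

The tests DS-WL and DSS-WL, which underlie Equivariant Subgraph Aggregation Networks, are known to be strictly more powerful than 1-WL: they separate some graphs that 1-WL does not. We prove that this gain occurs wherever a gain is possible. With standard policies producing one subgraph per node, these tests split every 1-WL class that contains $N\ge2$ isomorphism types. The number of parts is at least $N^{\varepsilon}$, where $\varepsilon>0$ depends only on the maximum degree. It is also at least $2^{c(\log N)^c}$ for an absolute constant $c>0$, with no assumption on the graphs. The first bound is optimal up to the value of the exponent.

## 1 Introduction

Message-passing networks (MPNNs) cannot separate graphs that are equivalent under 1-WL (Morris et al., 2019; Xu et al., 2019). Bevilacqua et al. (2022) overcome this limit by processing a bag of subgraphs. Their main theorem states that, for suitable selection policies, the associated tests DS-WL and DSS-WL are strictly more powerful than 1-WL.

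Strictness is witnessed there by particular pairs, such as circulant skip link graphs. This leaves open whether the other 1-WL classes gain anything. We therefore ask: **for which graphs does subgraph aggregation improve on 1-WL, and by how much?**

**Our approach.** We fix an arbitrary 1-WL class and count the parts into which a subgraph test divides it. The members of the class arise from independent choices of regular and biregular graphs on the stable color classes. Some of these choices form a skeleton that is unique up to isomorphism. We show that every remaining choice can be varied in ways that one marked node detects. We then compare the number of detectable variations with the size of the class.

**Main contributions.** We prove that (1) every 1-WL class with more than one isomorphism type is split; (2) for bounded degree, the number of parts is polynomially related to the size of the class; (3) for arbitrary graphs, the two are quasi-polynomially related; and (4) the exponent in (2) must stay below one.

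## 2 Subgraph tests inside a 1-WL class

**Setup and overview.** Graphs are finite, simple and unlabeled. Logarithms are binary, and implied constants are absolute. The *class* of a graph $G$ is the set of isomorphism types that are 1-WL-equivalent to $G$.

### 2.1 Tests and selection policies

DS-WL runs 1-WL on each subgraph of the bag. DSS-WL also gives a node the multiset of its colors across the bag, together with the corresponding multisets of its neighbors in the input graph. Both tests compare, in every round, the multisets of the color histograms of the subgraphs.

We use three policies of Bevilacqua et al. (2022). ND removes the edges at one node, and ED removes one edge. On an $n$-node graph, EGO+ of depth $n$ keeps the component of one node and flags that node. The following tests are *covered* for $G$:

- **(T1)** DS-WL or DSS-WL with EGO+ of depth $n$;
- **(T2)** DSS-WL with ND;
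- **(T3)** DSS-WL with ED, provided no component of $G$ is regular.

We need two facts from their Appendix D. DSS-WL refines DS-WL under the same policy, and DSS-WL colors eventually determine the 1-WL colors of the input graph. In (T1) the color of the root also determines its 1-WL color. Hence all covered tests are at least as powerful as 1-WL.

### 2.2 Related work

Later work has placed subgraph tests precisely among other tests. Node-based policies are bounded by 3-WL (Frasca et al., 2022). Strict hierarchies were obtained by Qian et al. (2022) and Zhang et al. (2023), and homomorphism characterizations by Zhang et al. (2024). Their strictness results exhibit separating pairs and do not show that a given class is split.

Stronger conclusions are known for random regular graphs (Bollobás, 1982; Zhang and Li, 2021). Most recently, Isaev et al. (2026) showed that 1-WL refines any nontrivial coloring to a discrete one in almost all regular graphs of large degree and co-degree. These results concern classes with a single stable color.

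The closest work is the characterization of the classes with one member, by Arvind et al. (2017) and Kiefer et al. (2015). Our skeleton adapts their forest of color classes, and the idea of exchanging the edges between two color classes comes from there. They use such exchanges to produce non-isomorphic graphs. We need exchanges that a subgraph test detects, and we need to count them. Refinement with one marked node is the (1,1)-WL of Rattan and Seppelt (2023).

## 3 Theoretical analysis

### 3.1 Every class is split

**Theorem 1 (DS(S)-WL improves on 1-WL in every class).** *There are absolute constants $C,c>0$ with the following property. Let $G$ have maximum degree $\Delta$, and let its class contain $N\ge2$ isomorphism types. If a covered test divides this class into $M$ parts, then*

1. $M\ge2$;
2. $M\ge N^{\Delta^{-C}}$;
3. $\log M\ge c(\log N)^c$.

Part 1 strengthens Theorem 1 of Bevilacqua et al. (2022) from some classes to all nontrivial classes. Parts 2 and 3 make the gain quantitative.

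Appendix A reduces the class to a skeleton and a list of extra blocks. Appendix B produces distinguishable variants of each extra block. For bounded degree, these variants account for a fixed fraction of $\log N$. For unbounded degree they need not, since several blocks can interact on a large set of nodes. Appendix C handles that case by changing a few edges so that one mark reveals the interaction.

Theorem 2 of Bevilacqua et al. (2022) shows that, for these policies, any pair separated by DS(S)-WL is separated by some DS(S)-GNN. This gives the following.

**Corollary 1 (DS(S)-GNN improves on MPNNs at every graph).** *If 1-WL does not identify $G$, then there is a graph $H$ that no MPNN separates from $G$, but that a DS-GNN with depth-$n$ EGO+ does separate. The same holds for a DSS-GNN with ND.*

### 3.2 Limits of the gain

The polynomial form of Part 2 cannot be replaced by $N^{1-o(1)}$.

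**Proposition 1.** *There are $\varepsilon>0$ and arbitrarily large classes of maximum degree 7 on which (T1) and (T2) satisfy $M\le N^{1-\varepsilon}$.*

## 4 Conclusion

Subgraph aggregation refines every 1-WL class that can be refined, and it divides large classes into many parts. We have not optimized the exponents, and two questions remain open here. We do not know whether $M\ge N^c$ holds with an absolute $c$ for unbounded degree. Our proof also does not cover DS-WL with plain deletion policies, the setting of Cotta et al. (2021), because the original colors are not available inside the subgraphs.

## A Preliminaries

### A.1 Profiles

Give a node $v$ of a graph $H$ a special initial color and run 1-WL. The *marked histogram* $h(H,v)$ is the sequence of color multisets in the successive rounds. The *profile* of $H$ is the multiset of all $h(H,v)$.

**Lemma 1.** *Within the class of $G$, graphs not separated by a covered test have the same profile.*

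*Proof.* For (T1) it suffices to consider DS-WL. The subgraph rooted at $v$ gives the marked histogram of the component of $v$, and hence its unmarked histogram. The unmarked histogram of $H$ is constant on the class, so subtraction gives the histogram of the other components. This determines $h(H,v)$.

A DSS-WL color records how many edges a node has lost, and eventually its 1-WL color in $H$. Suppose the deleted edges are all the pairs between two node sets that can be recognized from these data. A round on $H$ is then a round on the subgraph in which each set also receives the colors of the other set, and these are known from the histogram. So the histogram of the subgraph determines $h(H,v)$ for any individually recognizable node $v$.

For (T2), the two sets are $\{v\}$ and its neighborhood. The node $v$ is the only node losing at least two edges or, if there is none, the only node of degree one losing an edge. This fails only if $v$ is isolated or lies in a component $K_2$. Such subgraphs are recognizable, and then $h(H,v)$ depends only on the class.

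For (T3), every stable color class $X$ has neighbors in another one, $Y$. Both ends of a deleted $X$–$Y$ edge are recognizable. All nodes of $X$ lie on equally many such edges, so we obtain the multiset of $h(H,v)$ over $v\in X$. ∎

### A.2 Templates

A *template* consists of disjoint finite sets, called *cells*, and a list of *blocks* of two types.

- A bipartite block is the family of all 0/1 matrices on $A\times B$ with a given common row sum and a given common column sum. We allow $A=B$.
- A symmetric block is the family of all regular graphs of a given degree on one cell.

A *realization* chooses one member of every block. Isomorphisms are permutations within cells. Profiles are defined as before, with cell names as initial colors and with neighbors recorded separately for each block and direction.

The stable partition of $G$ defines a template, with a block on each cell and on each pair of cells. Every graph in the class is isomorphic to a realization, and every realization has the same stable coloring as $G$ (Arvind et al., 2017, Lemma 6 and the proof of Theorem 9). So the template has $N$ isomorphism types. By Lemma 1 it has at most $M$ profiles.

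We simplify the template in three steps.

1. Complement all blocks of density above $1/2$, and discard empty blocks.
2. Replace each symmetric block of degree one by its incidence matrix, with the edges as a new cell.
3. While some block is a bijection between distinct cells, identify those cells along it and discard the block.

Each step is a bijection on isomorphism types, and the old profile determines the new one. In Step 1, neighbors in the complement are counted by subtraction from the histogram. In Steps 2 and 3, an additional round passes colors across the matching. A mark on an edge is simulated by a mark on either of its ends.

Orient each block from a *source* $A$ to a *target* $B$, with $a=|A|\ge s=|B|\ge2$. Write $t$ for the row sum and $D=at/s$ for the column sum. Since $N\ge2$ forces $\Delta\ge2$, we have $D\le\Delta$. Four kinds of blocks remain.

| Kind | Parameters |
|---|---|
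| permutation | $t=D=1$ and $A=B$ |
| map | $t=1<D$; a function $A\to B$ with fibers of size $D$ |
| hypergraph | $2\le t\le s/2$; rows are viewed as $t$-subsets of $B$ |
| graph | symmetric, of degree $2\le D\le(s-1)/2$; a *pentagon* if $s=5$ |

Bipartite blocks satisfy $D\le a/2$.

### A.3 Skeleton and extra blocks

For each cell that is the source of a map, select one such map with a largest target as its *parent map*. This arranges the cells into rooted trees, in which a child is at least twice as large as its parent. A cell of size five is a root. If it carries pentagons, select one of them.

The selected blocks form the *skeleton*, and all other blocks are *extra*. All realizations of the skeleton are isomorphic, so we fix one. Then $N$ is the number of orbits of its automorphism group on the choices of extra blocks.

Keep only the sources and targets of extra blocks and their ancestors. This preserves $N$, because automorphisms extend to the discarded cells. Let $2^\mu$ be the number of profiles of what remains, so that $\mu\le\log M$.

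For a set $S$ of extra blocks, let $M_S$ be the number of profiles of the skeleton together with $S$ alone. Write $M_\beta$ for $M_{\{\beta\}}$. Blocks are chosen independently, and a profile determines the profile obtained by ignoring blocks. Thus, for disjoint sets $S_1,\dots,S_k$,

$$\sum_i\log M_{S_i}\le\mu. \tag{1}$$

Call a function on a cell *readable* if it is built from constants and the indicator of the mark by a fixed expression. The allowed operations are pointwise operations and collecting the values of neighbors in a block. They include multiplication by a block matrix or its transpose.

A *reading* is the multiset of values of a readable function. By induction on the expression, it is determined by the marked histogram. If a reading takes $P$ values as the blocks of $S$ and a mark in the cell $X$ vary, then

$$M_S\ge P/|X|. \tag{2}$$

Each extra block has a *matrix* $Q$. This is the block itself, except for maps. For an extra map $A\to B$, let $A'$ be the parent of $A$. Let $Q(x,b)$ count the elements of $A$ with parent $x\in A'$ and image $b$.

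This $Q$ is a product of block matrices. It can be any nonnegative integer matrix with row sums $f=a/|A'|$ and column sums $D$. Here $2\le f\le D$, since $|A'|\ge s$. If $f\le s/2$, we may restrict $Q$ to 0/1 matrices and treat the map as a hypergraph with $t=f$.

The *ends* of a block are the row cell and the column cell of $Q$. Permutations and graphs have one end. Maps and hypergraphs have two, which may coincide.

### A.4 Completing partial choices

We use an elementary case of the theorem of Ryser (1957). Given column sums at most $r$, deal the ones cyclically to $r$ rows, one column after another. This yields a 0/1 matrix whose row sums differ by at most one. We call this *dealing*. We also use two completion facts.

**(E)** In a hypergraph block, any prescription of at most half of the rows that uses no column more than $D$ times can be completed. Indeed, at least $D$ rows remain, so we can deal the remaining ones.

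**(G)** Any $k$ integers in $[0,k-1]$ with even sum that differ by at most one are the degrees of a graph. To see this, take a graph with the right number of edges that minimizes the sum of squared degrees.

Finally, $p(k)$ denotes the number of partitions of $k$. Recall that $\log p(k)=\Omega(\sqrt k)$ for $k\ge2$. An integer $m$ has at least $p(\min(m,j))$ partitions into at most $j$ parts, as one sees by enlarging the largest part.

## B Variants of an extra block

### B.1 Variants near the mark

**Lemma 2.** *Let $\beta$ be an extra block, and let $k=\min(D,\lfloor s/2\rfloor+1)$. Then*

$$M_\beta\ge2,\qquad M_\beta\ge p(k)/s,\qquad a\le4s^3M_\beta^2.$$

*Proof.* A permutation may fix all points or none. An extra pentagon may equal the skeleton pentagon or its complement. The profile detects both differences, and the other two inequalities are trivial in these cases.

In the remaining cases $k\ge2$. Mark $b_*\in B$, and let $e$ be its indicator. We give a reading with $P\ge p(k)$ values and $a\le4sP^2$.

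*Hypergraphs, and maps with $f\le s/2$.* Read $Q^\top Qe$. Outside $b_*$, this can be any nonnegative integer vector with entries at most $D$ and sum $D(t-1)$. To realize it, fill the $D$ rows through $b_*$ by dealing and apply (E).

Give $t-2$ columns the value $D$. Partition $D$ arbitrarily among the other $s-t+1\ge\lfloor s/2\rfloor+1$ columns. This gives $P\ge p(k)$. Partitions into at most two parts already give $P\ge D/2\ge a/(2s)$.

*Maps with $f>s/2$.* Read $Qe$. It can be any nonnegative integer vector on $A'$ with entries at most $f$ and sum $D=f|A'|/s$.

Place a total of $D-f$ on $\lceil|A'|/s\rceil-1$ fixed entries. Partition $f$ among the others, of which there are at least $\lfloor s/2\rfloor+1$. This gives $P\ge p(k)$ and $P\ge f/2$.

The support of $Qe$ can have any size from $\lceil|A'|/s\rceil$ to $\lfloor2|A'|/s\rfloor$. So $P\ge|A'|/(2s)$, and hence $P^2\ge a/(4s)$.

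*Graphs other than pentagons.* Here $a=s$. We claim that the neighborhood $U$ of $b_*$ can induce any forest $F$ on $D$ nodes.

Let $O$ be the set of the other $s-D-1\ge D$ nodes. By dealing, join each $u\in U$ to $D-1-\deg_F(u)$ nodes of $O$, as evenly as possible over $O$. The remaining degrees on $O$ are nonnegative, differ by at most one, and have even sum.

They are at most $|O|-1$ whenever $|O|>D$. If $|O|=D$, then $s$ is odd, so $D$ is even and at least four. At least $(D-1)(D-2)\ge D$ edges then enter $O$, and the same bound follows. So (G) proves the claim.

Now read the degree sequence of $F$. Star forests give $P\ge p(D)\ge p(k)$.

In all three cases, (2) gives the last two inequalities. For the first, take $Q$ to be circulant. For graphs this means a circulant regular graph. Otherwise, if $Q$ has $r$ rows, let $Q(x,b)$ depend only on $x-b$ modulo $g=\gcd(r,s)$. This is possible because $s/g$ divides the row sum.

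For this choice, all marks in $B$ give the same reading. Since $P\ge2$, some other choice has a mark with a different reading. The two profiles differ. ∎

### B.2 Variants along a chain

**Lemma 3.** *If an extra block has $D\ge3$ and $s\ge D^{20}$, then $\log M_\beta=\Omega(D^{-8}s\log s)$.*

*Proof.* Treat a map as a hypergraph. Treat the edges of a graph as rows with $t=2$. To *expand* a column, add rows through it until it lies in $D$ rows, filling each new row with $t-1$ unused columns.

We build a gadget from a column $x$ that lies in fewer than $D$ rows.

1. Expand $x$, and call the new columns $L_1$.
2. Expand all of $L_1$, obtaining $L_2$. Note that $|L_2|\ge2$.
3. Expand all of $L_2$. Merge two new columns coming from different members of $L_2$ into one column $x'$. Call the resulting layer $L_3$.

The set $\Pi=L_3\setminus\{x'\}$ is nonempty, and we call it the *port*. The column $x'$ lies in $2<D$ rows, so it can start another gadget.

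Let $h=\lfloor s/(8D^8)\rfloor$. Starting at the marked column, build a chain of $2h$ gadgets, with ports $\Pi_1,\dots,\Pi_{2h}$. Let $\pi$ be any permutation of $\{1,\dots,h\}$. For each $j\le h$, add a row containing one column of $\Pi_j$, one of $\Pi_{h+\pi(j)}$, and $t-2$ unused columns. Finally, expand all port columns and the last $x'$.

Each gadget uses at most $2D^8$ columns, so at most $s/2$ columns are used in total. For a hypergraph, at most half of the rows are therefore prescribed, and (E) applies. For a graph, every prescribed edge has an expanded end. The unexpanded nodes number at least $s/2$ and need degree $D$ or $D-1$, so (G) applies. Neither completion touches an expanded column.

The layers are readable in order. Each consists of the columns, not met before, that share a row with the preceding layer (with $x$, in the case of $L_1$). The column $x'$ is the only member of $L_3$ sharing two rows with $L_2$. Thus every port is readable, and the pairs of ports that share a row determine $\pi$.

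By (2), $M_\beta\ge h!/s$. The claim follows since $h\ge s^{3/5}/16$. ∎

### B.3 Thin blocks

Call an extra block *thin* if $D\le2$. All its ends have size $s$, and each carries a graph that can be used in readings. This graph is $Q+Q^\top$ for a permutation and $Q$ for a graph block. Otherwise it is $Q^\top Q-2I$ on the columns and $QQ^\top-2I$ on the rows.

For $s\ge3$, these graphs can be made arbitrary Hamilton cycles, independently on the two ends. Indeed, the row $u_i=\{v_i,v_{i+1}\}$, with indices modulo $s$, gives the cycles $(u_i)$ and $(v_i)$.

The *cycle type* of a thin block is the multiset of component sizes of its column graph. The profile determines it. Every partition of $s$ into parts of size at least three occurs, so

$$\log M_\beta=\Omega(\sqrt s). \tag{3}$$

Unless the block has two coinciding ends, its cycle type determines $Q$ up to permutations of the ends.

**Lemma 4.** *Let $\beta$ be thin, with $s\ge\Delta^{20}$. Then $\log M_S\ge\frac14s\log s$ in each of the following cases:*

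- *$S=\{\beta\}$, and some end of $\beta$ is not a root;*
- *$S=\{\beta\}$, and $\beta$ has two coinciding ends;*
- *$S=\{\beta,\gamma\}$, where $\gamma$ is another thin block sharing an end with $\beta$.*

*Proof.* Let $X$ be the end in question. In each case we can keep one graph $\Gamma$ on $X$ fixed while $\beta$ realizes an arbitrary Hamilton cycle on $X$. In the first case, $\Gamma$ joins nodes with the same parent, so it is a union of cliques of size between $2$ and $\Delta$. In the other cases, $\Gamma$ is a Hamilton cycle. Always $|\mathrm{Aut}\,\Gamma|\le s^{s/2}\Delta^s$.

Fix distinct $v_0,v_1,v_{s-1}$ such that $v_0$ is adjacent in $\Gamma$ to $v_1$ but not to $v_{s-1}$. Consider the $(s-3)!$ cycles $v_0v_1\cdots v_{s-1}$, and mark $v_0$.

The node $v_1$ is the only neighbor of the mark in both graphs. Following the cycle, the indicator of every $v_i$ is readable. So we can read the adjacency matrix of $\Gamma$ in this order. At most $|\mathrm{Aut}\,\Gamma|$ orders give the same matrix. Since $s\ge\Delta^{20}\ge2^{20}$, (2) gives

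$$M_S\ge\frac{(s-3)!}{s^{1+s/2}\Delta^s}\ge s^{s/4}. \qquad ∎$$

## C Proof of Theorem 1

### C.1 Part 1

If there were no extra block, then $N=1$. So there is one, and Lemma 2 gives $\mu\ge1$. ∎

### C.2 Part 2

Give each extra block the *weight* $s\log s$. A block has at most $a^{sD}\le(\Delta s)^{\Delta s}$ members. The logarithm of this number is at most $\Delta^{O(1)}$ times the weight.

Call the following blocks *settled*:

- blocks with $s<\Delta^{20}$;
- the other blocks with $D\ge3$;
- the other thin blocks that have a non-root end or two coinciding ends;
- among the remaining blocks, those in a maximal family of disjoint pairs that share an end.

Apply Lemma 2 to the first group, Lemma 3 to the second, and Lemma 4 to the last two. By (1), the settled blocks have total weight at most $\Delta^{O(1)}\mu$.

The ends of unsettled blocks are roots, and no two unsettled blocks share an end. Suppose that a settled block $\gamma$ has an end in a tree rooted at an end of an unsettled block $\beta$. That end has size at least $s_\beta$ and at most $\Delta s_\gamma$. Each $\gamma$ is related in this way to at most two blocks $\beta$. So these unsettled blocks also have total weight at most $\Delta^{O(1)}\mu$.

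Let $\beta$ be any other unsettled block. The trees rooted at its ends meet no other extra block. They carry no pentagon, since $s>5$. Their automorphisms therefore leave all other extra blocks unchanged. The orbits of these automorphisms on the members of $\beta$ are the cycle types, of which there are at most $M_\beta$.

To bound $N$, count cycle types for these last blocks and count all members for the other blocks. With (1), this gives $\log N\le\Delta^{O(1)}\mu$. ∎

### C.3 Part 3

Write $\mathrm{poly}$ for any quantity bounded by $(2\mu)^{O(1)}$. We show that $\log N\le\mathrm{poly}$.

**Bounding the parameters.** By (1) and Lemma 2, there are at most $\mu$ extra blocks. Let $\sigma$ be the largest size of their targets. We claim that $\sigma\le\mathrm{poly}$.

For thin blocks this follows from (3). For $D\ge3$ and $s\ge D^{20}$ it follows from Lemma 3. For $s<D^{20}$, Lemma 2 gives $\log M_\beta\ge\Omega(s^{1/40})-\log s$. This proves the claim.

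Lemma 2 now gives $\log a\le\mathrm{poly}$ for every source. Sizes at least double along the trees, so the number of cells is also at most $\mathrm{poly}$.

Put $\tau=8\sigma^3$. Call an extra block *heavy* if $a>\tau^2$. Heavy blocks are maps or hypergraphs. From now on we view each of them as its own 0/1 matrix on $A\times B$, so that maps have $t=1$. They satisfy $D\ge a/\sigma>\tau^2/\sigma$.

**Reduction to one tree.** Let $K$ be the automorphism group of the parent maps. Let $K_0$ be the subgroup fixing pointwise every cell of size at most $\tau^2$. Then $[K:K_0]\le2^{\mathrm{poly}}$.

The group $K_0$ preserves the skeleton. It acts on the extra blocks only by permuting the rows of heavy blocks, and it does so independently in each tree. The other extra blocks have at most $2^{\mathrm{poly}}$ choices in total.

For a tree $T$, consider the tuples of choices for the heavy blocks with source in $T$. Let $N_T$ be the number of their orbits under $K$, acting on rows only. Then

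$$N\le2^{\mathrm{poly}}\prod_T[K:K_0]\,N_T,$$

where the product runs over the at most $\mu$ trees containing a heavy source. It remains to prove $N_T\le2^{\mathrm{poly}}$.

**Lemma 5 (Rewriting rows).** *Let $Z\subseteq F$ be sets of rows of a heavy block, with $|F|+|Z|\le D$. In any member of the block, we can replace the rows of $Z$ by arbitrary $t$-sets and keep the rows of $F\setminus Z$, changing at most $(2s+1)|Z|$ rows in total.*

*Proof.* Put $z=|Z|$. For each column, choose $z$ rows outside $F$ that contain it and $z$ that do not. This is possible since $D\le a/2$. Let $Y$ be the set of chosen rows.

On $Y\cup Z$, every column has between $z$ and $|Y|$ ones. After the new rows of $Z$ are inserted, each column therefore needs between $0$ and $|Y|$ ones in $Y$. The total needed is $t|Y|$. Refill $Y$ by dealing. ∎

**Lemma 6 (Labeling the targets).** *For each such tree $T$, there are a cell $X$ with $|X|\le\tau$ and, for each heavy block with source in $T$, a readable function on its target, with the following property. In any tuple of choices, we can change at most $18\sigma^3$ rows per block and choose a mark in $X$ so that all these functions are injective.*

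*Proof.* Let $R$ be the root cell, and let $r(x)\in R$ be the ancestor of a row $x$. For a readable integer function $w$ on $R$, each block gives a readable function on its target,

$$\varphi(b)=\sum_{x\ni b}w(r(x)).$$

Fix a reference column $b_0$ in each block. A *switch* for $b\ne b_0$ is a pair of rows $x,y$ with $w(r(x))\ne w(r(y))$, where $x$ contains $b$ but not $b_0$, and $y$ contains $b_0$ but not $b$. Exchanging $b$ and $b_0$ in both rows preserves all row and column sums. As long as $w$ is unaffected, it shifts $\varphi(b)$ by a nonzero amount and $\varphi(b_0)$ by the opposite amount.

Suppose that each $b\ne b_0$ has $2\sigma$ switches, all on disjoint rows. Then $\varphi(b)$ can take at least $2\sigma+1$ values. Process the columns in turn, keeping $\varphi$ injective on $b_0$ and the processed columns. Each step forbids fewer than $2\sigma$ values, so this succeeds. It remains to define $w$ and to plant at most $2\sigma^2$ switches in each block.

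*Case 1: $|R|\le\tau$.* Mark a node of $R$, and let $w$ be its indicator. Each heavy source has more than $\tau$ rows below the mark and more than $\tau$ rows elsewhere. Plant the switches by Lemma 5, with $F=Z$.

*Case 2: $|R|>\tau$.* Choose one heavy block $\beta_1$, and mark a column $b_*\ne b_0$ of it. Let $w(r)$ count the rows of $\beta_1$ below $r$ that contain $b_*$. The column $b_*$ is distinguished by its mark, so $\beta_1$ needs switches only for $b\notin\{b_0,b_*\}$. These switches do not affect $w$.

Choose $2\sigma^2$ disjoint pairs $(r_i,r_i')$ in $R$. Prescribe each required switch of $\beta_1$ on one row below $r_i$ and one below $r_i'$, using a separate pair for each switch.

Below every $r_i$, we remain free to include or omit $b_*$ in one row:

- If the pair holds no switch, any row will do.
- If it holds one and $t\ge2$, use the switch row. Both options are available since $1\le t-1\le s-3$.
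- If it holds one and $t=1$, the source has a parent, so there is a second row below $r_i$.

Use this freedom to ensure $w(r_i)\ne w(r_i')$ for every $i$.

Let $F$ consist of all rows of $\beta_1$ below the chosen roots. Then $|F|\le4\sigma^2a/\tau\le D/2$, and at most $6\sigma^2\le D/2$ rows are prescribed. Lemma 5 realizes the prescription without otherwise changing $w$ on the chosen roots.

Finally, plant the switches of every other block below the same pairs, using Lemma 5 with $F=Z$. This does not affect $w$.

In both cases, at most $6\sigma^2(2\sigma+1)\le18\sigma^3$ rows change in each block. ∎

**Counting the orbits.** Call a marked tuple *good* if the functions of Lemma 6 are injective, and regard their values as column labels. Define codes on the cells of $T$, from the leaves upward. The code of a node lists the label set of its row in each heavy block, and the multiset of codes of its children in each child cell.

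Codes are readable. Suppose two good tuples have the same multiset of root codes. Matching equal codes from the root downward shows that the tuples differ by an automorphism of $T$ and by a column permutation in each block.

There are at most $\tau2^\mu$ such readings, since there are $2^\mu$ profiles and at most $\tau$ marks in $X$. So the good tuples lie in at most $\tau2^\mu(\sigma!)^\mu$ orbits.

By Lemma 6, every orbit has a member that differs from a fixed representative of one of these orbits in at most $18\sigma^3$ rows per block. Therefore

$$N_T\le\tau2^\mu(\sigma!)^\mu\prod_{\beta}(a_\beta2^\sigma)^{18\sigma^3}\le2^{\mathrm{poly}}.$$

Thus $\log N\le(2\mu)^{O(1)}\le(2\log M)^{O(1)}$, which is Part 3. ∎

## D Proof of Proposition 1

Let $N_0$ be the number of isomorphism types of 6-regular graphs on 16 nodes. For such a graph $H$, form $H^{(i)}$ by attaching a pendant path with $i$ edges to every node. Consider the disjoint unions

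$$H_1^{(1)}\sqcup\dots\sqcup H_k^{(k)}.$$

The stable colors record the index $i$ and the position along the paths. By Appendix A.2, these unions form exactly one class, and it has $N=N_0^k$ members.

The $4\times4$ rook's graph and the Shrikhande graph are non-isomorphic, 6-regular and 3-WL-equivalent. Attaching the paths and taking disjoint unions preserves this equivalence: in the bijective pebble game, extend each bijection along the paths and play in each summand separately.

Tests (T1) and (T2) are bounded by 3-WL (Frasca et al., 2022). Hence $M\le(N_0-1)^k=N^{1-\varepsilon}$, where $\varepsilon=1-\log(N_0-1)/\log N_0>0$. ∎
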